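# HOW TO PROVE KELLY'S OCKHAM EFFICIENCY THEOREM WITH TWO OF ITS FOUR RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kelly showed, under four restrictions on the empirical problem, that a convergent scientist minimizes worst-case timed retractions at every stage exactly when she asserts only uniquely simplest answers and keeps each one while it remains uniquely simplest. He defines simplicity by means of infinite games, so one might expect the proof to need the determinacy of those games. It does not. I give a shorter proof of the whole theorem, including its stage-by-stage conclusions, from just two of the restrictions: that forcibility is well-founded and that the problem has a symmetrical solution. Determinacy is replaced by a single play against a scientist who suppresses one answer, and the costs are compared in one three-row table.

## 1 THE PUZZLE ABOUT THE PROOF

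Why should someone who wants the truth prefer simple answers? Kelly [3] replies with the U-turn argument. If you adopt a needlessly complex answer, nature can wait until you give it up and then extract every retraction she could have extracted anyway. The thought takes one sentence. Yet the general theorem (Propositions 55–58 and Corollaries 59–60 of [3]) rests on four restrictions, nine lemmas, and a series of separate calculations with sequences of ordinals. One restriction is that certain infinite games be determined, and Martin's theorem [9] is invoked to secure it in applications. How much of this is needed?

Related work does not, to my knowledge, settle the question. The U-turn argument originates with Schulte [10], for problems with a finite bound on retractions. Luo and Schulte [8] characterize optimal learners for ordinal bounds on mind changes, a different criterion. Kelly develops other versions of the theory in [5] and [6]. There are short efficiency arguments in which empirical effects are given as part of the problem, as in [4], and Kelly and Mayo-Wilson [7] extend that approach to random strategies. In that setting, nature's ability to postpone effects is built into the model. In [3] it must be derived from the games, and that is the hard part. I know of no other proof of the theorem in this form, so the original is my benchmark; I have not compared the variants line by line.

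The proof below keeps Kelly's definitions and all of his main conclusions. It also keeps his overall plan, which is to compare a given strategy with one that switches to Ockham's razor. Three things change.

1. Nature's ability to wait is read off her own winning strategy. The determinacy restriction disappears, along with the patching together of a family of counter-strategies.
2. A single observation, that each anomaly lengthens a forcible pattern at the front, controls the number of anomalies throughout the proof. It also makes the restriction called graceful decrementation unnecessary.
3. A cost is recorded by counting the retractions at or after each time. The separate ordinal calculations then become one table of integers.

No result of [3] is assumed.

## 2 ILLUSTRATION: THE MARBLES AGAIN

In Kelly's leading example, a device emits finitely many marbles, and the scientist must converge to their number. Suppose that nature has a strategy that makes any scientist either fail to converge to the truth or say 0, then 1, then 2. Play it against a scientist who reports the current count, except that she says "?" in place of 0. She never produces the pattern, so nature must make her fail, and that requires a world whose answer is 0. At each moment in that world the pattern has not yet begun, so all of it can still be forced. This reasoning uses nothing special about marbles.

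Now suppose that the second marble arrives at time $n$, and consider the worlds with $k$ marbles still to come. A scientist who always reports the current count makes, at worst, $k+1$ retractions from time $n$ on and $k$ from any later time on. A convergent scientist who jumps to 3 at time $n$ can also be made to retract $k$ times, as late as nature pleases. But nature can first make her abandon 3, so she faces $k+1$ retractions even from time $n+1$ on. The general theorem comes down to comparisons of this kind.

## 3 SIMPLICITY DEFINED

The framework is that of [3]. A *problem* consists of a set $K$ of infinite input sequences, the *worlds*, and a partition $\Pi$ of $K$ into *answers*. A *stage* is a finite initial segment of a world. For a stage $e$, write $|e|$ for its length, $K_e$ for the set of worlds extending it, and $e_-$ for its immediate predecessor when $e$ is non-empty. Write $w|m$ for the stage of $w$ of length $m$, and $*$ for concatenation.

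A *strategy* assigns an answer or "?" to each finite input sequence. It is a *solution* if, in each world, its output is eventually always the answer containing that world.

A *pattern* is a finite sequence of answers whose adjacent entries differ. In round $i=0,1,\ldots$ of the *forcing game* for pattern $b$ at $e$, the scientist plays $s_i\in\Pi\cup\{?\}$ and nature replies with an input $w_i$. Nature wins if $w\in K_e$ and at least one of the following holds:

- $s$ fails to converge to the answer containing $w$;
- $b$ is a subsequence of $(s_i)_{i\ge |e|}$.

Pattern $b$ is *forcible* at $e$ if nature has a rule for choosing $w_i$ from $s_0,\ldots,s_i$ that wins against every strategy. Equivalently, it wins against every sequence $s$, since a strategy may ignore its inputs. Say that $b$ is forcible *throughout* $w$ if it is forcible at every stage of $w$. Two facts are immediate.

**(F1)** If $b$ is forcible at $e$, then every pattern that is a subsequence of $b$ is forcible at $e$ and at all earlier stages. Nature uses the same rule.

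**(F2)** If $w\in A$, then $(A)$ is forcible throughout $w$. Nature plays $w$.

Let $\Delta_e$ consist of the patterns $b$ forcible at $e$ such that every pattern forcible at $e$ that has $b$ as a subsequence begins with $b$. I say that $A$ *leads* at $e$ if some member of $\Delta_e$ begins with $A$. A non-empty stage $e$ is an *anomaly* if there is a pattern $A*g$, with $g$ possibly empty, such that $A$ does not lead at $e$ and

$$A*g*d\in\Delta_{e_-}\quad\text{for all } d\in\Delta_e.$$

For $w\in K_e$, let $c(w,e)$ be the number, possibly infinite, of anomalies along $w$ strictly after $e$. The *complexity classes* at $e$ are

$$C_e(k)=\{w\in K_e: c(w,e)=k\},\qquad k=0,1,2,\ldots$$

An answer is *simplest* at $e$ if it contains a world that minimizes $c(w,e)$ over $K_e$. The problem is *nested* if each stage has just one simplest answer.

## 4 THREE RULES AND TWO RESTRICTIONS

At stage $e$, a strategy $\sigma$ is:

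- *Ockham* if $\sigma(e)$ is "?" or a simplest answer;
- *symmetrical* if $\sigma(e)$ is "?" or the uniquely simplest answer;
- *stalwart* if $\sigma(e)=\sigma(e_-)$ whenever $\sigma(e_-)$ is uniquely simplest at $e$ (a vacuous demand when $e$ is empty).

A rule holds *from $e$ onward* if it holds at $e$ and at all stages extending $e$. The first two rules coincide in nested problems.

**Restriction 1 (well-foundedness)** *At each stage $e$, every forcible pattern is a subsequence of a member of $\Delta_e$.*

**Restriction 2 (symmetrical solvability)** *Some solution is symmetrical at every stage.*

These are Restrictions 2 and 4 of [3]. The other two are not assumed here. They say that all forcing games are determined, and that if $A*B*b\in\Delta_e$ then $B*b\in\Delta_{e'}$ for some $e'$ exactly one anomaly later.

Let $\mu$ be the strategy that outputs the uniquely simplest answer when there is one and "?" otherwise. A symmetrical solution agrees with $\mu$ at every stage at which it outputs an answer. So under symmetrical solvability, $\mu$ is a solution.

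## 5 EFFICIENCY DEFINED

Strategy $\sigma$ *retracts* at $e$, or at time $|e|$, if $\sigma(e_-)$ is an answer and $\sigma(e)\ne\sigma(e_-)$. The *cost* of a solution in a world is the finite, increasing list of its retraction times. A *bound* is such a list with a final segment, possibly empty, replaced by copies of $\omega$. For bounds $r,r'$, put $r\le r'$ if some subsequence of $r'$ has the length of $r$ and is entry by entry at least as large.

The *worst-case cost* over a set of worlds is the supremum of the costs in this order. If the number of retractions is unbounded, the worst-case cost is $\infty$, which ranks above every bound.

A *rival* of solution $\sigma$ at $e$ is a solution that agrees with $\sigma$ on all proper initial segments of $e$. In terms of worst-case cost, $\sigma$ is:

- *efficient* at $e$ if its cost over each $C_e(k)$ is at most that of each rival;
- *weakly beaten* at $e$ if some rival's cost is at most that of $\sigma$ over each $C_e(k)$ and strictly less over some;
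- *strongly beaten* at $e$ if some rival's cost is strictly less over each non-empty $C_e(k)$.

The order on bounds has a more convenient description, borrowed from the familiar conjugation of integer partitions. For a natural number $t$, let the *tail count* $N_r(t)$ be the number of entries of $r$ that are at least $t$. Put $N_\infty(t)=\infty$.

**Proposition 1 (tail counts)** *We have $r\le r'$ if and only if $N_r(t)\le N_{r'}(t)$ for all $t$. Every set of costs has a supremum, whose tail count is the pointwise supremum of their tail counts.*

Accordingly, fix $e$ and define

$$R_\sigma(k,t)=\sup_{w\in C_e(k)}\ \bigl(\text{number of retractions by }\sigma\text{ in }w\text{ at times}\ge t\bigr).$$

Comparing worst-case costs over $C_e(k)$ amounts to comparing these numbers for every $t$. For rivals it suffices to look at $t\ge|e|$, since their retractions before time $|e|$ are the same in all worlds of $K_e$.

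## 6 THE MAIN RESULTS

Throughout this section, the problem satisfies well-foundedness and symmetrical solvability, $\sigma$ is a solution, and $e$ is a stage of length $n$. Let $\rho_\sigma$ be 1 if $\sigma$ retracts at $e$ and 0 otherwise. The proofs are in the appendix.

**Proposition 2 (the cost table)** *If $C_e(k)$ is non-empty, then $R_\sigma(k,t)$ obeys these bounds.*

| | Hypothesis on the solution $\sigma$ | $t=n$ | $t=n+1$ | $t>n+1$ |
|---|---|---|---|---|
| (a) | stalwart and symmetrical from $e$ onward | $\le k+\rho_\sigma$ | $\le k$ | $\le k$ |
| (b) | none | $\ge k+\rho_\sigma$ | $\ge k$ | $\ge k$ |
| (c) | $\sigma(e)$ is an answer that does not lead at $e$ | $\ge k+1$ | $\ge k+1$ | $\ge k$ |

Kelly's theorem follows by comparing rows.

**Proposition 3 (the razor and stalwartness are necessary)** *If $\sigma$ is not Ockham at $e$, or is not stalwart at $e$, then $\sigma$ is strongly beaten at $e$.*

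**Proposition 4 (symmetry and stalwartness suffice)** *Let $\sigma$ be stalwart from $e$ onward. Then $\sigma$ is efficient at $e$ in each of these cases:*

1. *the problem is nested and $\sigma$ is Ockham from $e$ onward;*
2. *$\sigma$ is symmetrical along $e$ and from $e$ onward.*

**Proposition 5 (symmetry is necessary)** *If $\sigma$ violates symmetry at $e$ but at no earlier stage, then $\sigma$ is weakly beaten at $e$.*

**Corollary 6** *These conditions on $\sigma$ are equivalent:*

1. *it is efficient at every stage;*
2. *it is never weakly beaten;*
3. *it is stalwart and symmetrical at every stage.*

*In a nested problem they are also equivalent to each of these:*

4. *it is never strongly beaten;*
5. *it is stalwart and Ockham at every stage.*

Proposition 3 contains Propositions 55 and 56 of [3]. Propositions 4 and 5 contain Propositions 58 and 57, respectively. Corollary 6 contains Corollaries 59 and 60.

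## 7 CONCLUSION AND PROSPECTS

For well-founded, symmetrically solvable problems, the efficiency theorem rests on three facts. A stalwart, symmetrical solution retracts at most once per anomaly. Every solution can be made to retract that often, arbitrarily late. An answer that does not lead costs one retraction more. Establishing these facts requires only the winning strategies that the definition of forcibility already supplies.

Kelly proposed weakening well-foundedness and symmetrical solvability as well. I have not done that. The proof does locate their roles: well-foundedness connects arbitrary forcible patterns to anomalies, and symmetrical solvability ensures that $\mu$ converges.

## 8 APPENDIX

Both restrictions are in force, except in Proposition 1, which needs neither. The four lemmas at the end do not depend on the propositions.

**Proof of proposition 1.** If $r\le r'$, the entries of $r$ are matched one-to-one with entries of $r'$ that are no smaller, so $N_r\le N_{r'}$. Conversely, the $j$th entry from the end of $r$ exists and is at least $t$ exactly when $N_r(t)\ge j$. So if $N_r\le N_{r'}$, a final segment of $r'$ witnesses $r\le r'$. Comparisons with $\infty$ are immediate.

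The tail count of a cost is non-increasing and falls by at most one at each step. The same therefore holds for a pointwise supremum $M$ of such counts. If $M(0)=\infty$, then $M=N_\infty$. Otherwise $M=N_r$, where $r$ lists the times $t$ with $M(t)>M(t+1)$, followed by $\lim_t M(t)$ copies of $\omega$. By the first paragraph, this gives the least upper bound. ■

**Proof of proposition 2.** In row (a), suppose that $\sigma$ retracts $A$ at a stage $e'$ strictly after $e$. By symmetry, $A$ was uniquely simplest at $e'_-$. By stalwartness, it is not so at $e'$. Hence $e'$ is an anomaly (lemma 9.3), and worlds in $C_e(k)$ have only $k$ anomalies after $e$.

For the other rows, apply lemma 8 to a world in $C_e(k)$ and the one-entry pattern given by (F2). This yields a pattern of length $k+1$ forcible at $e$. So for each $t\ge n$, lemma 10 supplies a world in $C_e(k)$ where $\sigma$, at some time $\ge t$, outputs an answer that leads at $e$, and afterwards retracts at least $k$ times. Any retraction at $e$ is additional to these, which gives (b). In row (c), $\sigma$ must also retract $\sigma(e)$, after time $n$ and no later than that output. ■

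For the next proofs, let $\sigma^*$ follow $\sigma$ before time $n$ and follow $\mu$ from time $n$ on. It is a rival of $\sigma$ at $e$, and it falls under row (a). Empty complexity classes may be ignored, since all solutions tie on them.

**Proof of proposition 3.** If $\sigma$ is not Ockham at $e$, then $\sigma(e)$ is an answer that does not lead at $e$ (lemma 9.2). By rows (a) and (c), $R_{\sigma^*}\le R_\sigma$ in each non-empty class, strictly at $t=n+1$.

If $\sigma$ is not stalwart at $e$, then $\rho_\sigma=1$ and $\rho_{\sigma^*}=0$. By rows (a) and (b), the same inequality holds, strictly at $t=n$. ■

**Proof of proposition 4.** In both cases $\sigma$ falls under row (a). Let $\tau$ be a rival. If $\rho_\sigma\le\rho_\tau$, row (b) gives $R_\sigma\le R_\tau$.

Otherwise $\sigma$ retracts at $e$ an answer $A$ that $\tau$ keeps. By stalwartness, $A$ is not uniquely simplest at $e$. In case 1 it is therefore not simplest at $e$. In case 2 it was uniquely simplest at $e_-$. Either way, $A$ does not lead at $e$ (lemma 9.2 or 9.3), so row (c) gives $R_\sigma\le R_\tau$. ■

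**Proof of proposition 5.** By proposition 4.2, $\sigma^*$ is efficient at $e$, so its cost is at most that of $\sigma$ in every class. The answer $\sigma(e)$ is not uniquely simplest, so it is false in some world of $C_e(0)$ (lemma 9.2). There $\sigma$ must retract it after $e$. Hence $R_\sigma(0,n+1)\ge1$, whereas $R_{\sigma^*}(0,n+1)=0$. ■

**Proof of corollary 6.** Condition (1) implies (2) by definition, (2) implies (3) by propositions 3 and 5, and (3) implies (1) by proposition 4.2. Here a strong beating is also a weak one, because $C_e(0)$ is non-empty (lemma 9.2). For the same reason (2) implies (4). Proposition 3 takes (4) to (5), and (5) is the same as (3) in a nested problem. ■

The lemmas do the work of Lemmas 61–69 of [3]. Lemma 7 is Kelly's Lemma 62, with a different proof. Lemma 8 isolates a step common to his Lemmas 61 and 63. Lemma 9 gathers consequences that he also draws, by similar reasoning. Lemma 10 replaces his Lemma 69, which relies on graceful decrementation.

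**Lemma 7 (nature can wait)** *If $A*a$ is forcible at $e$, then it is forcible throughout some world in $A\cap K_e$.*

**Proof.** Let $\nu$ be nature's winning rule. Play it against the scientist who follows $\mu$ but says "?" in place of $A$, and let $s,w$ be the resulting sequences. Then $w\in K_e$. Since $A$ never occurs in $s$ and nature wins, $s$ fails to converge to the truth. Since $\mu$ is a solution, this means that $w\in A$.

Fix $m\ge|e|$. Let nature respond to any sequence $s'$ as $\nu$ responds to

$$(s_0,\ldots,s_{m-1},s'_m,s'_{m+1},\ldots).$$

The resulting world lies in $K_{w|m}$. If $s'$ converges to the truth in that world, so does the displayed sequence, which therefore contains $A*a$. Its first $m$ entries omit $A$, so $A*a$ is a subsequence of $(s'_i)_{i\ge m}$. Thus $A*a$ is forcible at $w|m$. Earlier stages are covered by (F1). ■

**Lemma 8 (anomalies lengthen patterns)** *Let a non-empty pattern $b$ be forcible throughout $w\in K_e$, and let $c(w,e)\ge k$. Then some pattern $h*b$, with $h$ of length $k$, is forcible at $e$.*

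**Proof.** Suppose that a non-empty pattern $p$ is forcible at an anomaly $e'$. By well-foundedness, $p$ is a subsequence of some $d\in\Delta_{e'}$, and by the definition of anomaly, some pattern $A*g*d$ is forcible at $e'_-$. In that pattern, the first entry of the copy of $p$ inside $d$ has an immediate predecessor $X$, which differs from it. So $X*p$ is a pattern, and by (F1) it is forcible at all stages before $e'$. Starting with $b$, apply this step at the first $k$ anomalies of $w$ after $e$, from the last to the first. ■

**Lemma 9 (leading answers)**

1. *If $A*a\in\Delta_e$, then $A*a$ is forcible throughout some world in $A\cap C_e(0)$.*
2. *$C_e(0)$ is non-empty. So an answer is simplest at $e$ exactly when it meets $C_e(0)$, and uniquely simplest exactly when it includes $C_e(0)$. Every answer that leads at $e$ is simplest at $e$.*
3. *If $A$ is uniquely simplest at $e_-$ but not at $e$, then $e$ is an anomaly and $A$ does not lead at $e$.*

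**Proof.** (1) Take $w$ from lemma 7. If $c(w,e)\ge1$, then some pattern $X*A*a$ is forcible at $e$ (lemma 8). Since $X\ne A$, this contradicts $A*a\in\Delta_e$.

(2) By (F2) and well-foundedness, $\Delta_e$ has a non-empty member. Now apply (1).

(3) If $e$ were not an anomaly, then $C_e(0)\subseteq C_{e_-}(0)\subseteq A$, and $A$ would be uniquely simplest at $e$. So $e$ is an anomaly. The first entry of a witnessing pattern leads at $e_-$ but not at $e$. By (2), that entry is $A$. ■

**Lemma 10 (late retractions)** *Let $\sigma$ be a solution, let $t\ge|e|$, and let some pattern of length greater than $k$ be forcible at $e$. Then there is a world in $C_e(k)$ where $\sigma$, at some time $\ge t$, outputs an answer that leads at $e$, and afterwards retracts at least $k$ times.*

**Proof.** Use induction on $k$, for all $e$ and $t$ at once. By well-foundedness, choose $A*a\in\Delta_e$ of length greater than $k$. Follow the world given by lemma 9.1 to a stage $e'$ with $|e'|\ge t$ and

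$$\sigma(e')=\mu(e')=A.$$

If $k=0$, that world suffices. Otherwise let $B\ne A$ be the first entry of $a$. Since $a$ is forcible at $e'$, lemma 7 gives a world $v\in B\cap K_{e'}$ throughout which $a$ is forcible.

I claim that $c(v,e')=1$. It is not 0, because $A$ is uniquely simplest at $e'$. If it were at least 2, some pattern $X*Y*a$ would be forcible at $e'$ (lemma 8). By well-foundedness this pattern is a subsequence of a member of $\Delta_{e'}$, and that member begins with $A$ (lemma 9.2). So by (F1), one of the following patterns is forcible at $e$:

$$X*A*a\quad\text{if } Y=A,\qquad\qquad A*Y*a\quad\text{if } Y\ne A.$$

Neither begins with $A*a$, since $X\ne A$ in the first and $Y\ne B$ in the second. This contradicts $A*a\in\Delta_e$ and proves the claim.

Follow $v$ past its one remaining anomaly to a stage $e''$ with $\sigma(e'')=B$. By then $\sigma$ has retracted since $e'$, and exactly one anomaly has occurred since $e$. Pattern $a$ has length at least $k$ and is forcible at $e''$. So the induction hypothesis gives a world in $C_{e''}(k-1)\subseteq C_e(k)$ with at least $k-1$ further retractions after $e''$. ■
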